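# Guaranteed Efficiency Without Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under symmetric errors, a robust estimator tuned from the data can match least squares at every error law and beat it at many. For skewed errors one may hope to keep this guarantee by letting the procedure define its own target. We show that this is impossible. Suppose that the target is translation equivariant, and that the local asymptotic risk is at most that of the sample mean at every smooth unimodal density with finite variance. Then the target is the mean plus a constant, and nothing is gained at any such density with a single critical point. The same holds in an arbitrarily narrow band of log-concave densities around the normal. We then find exactly what a loss of efficiency buys. For procedures that are correct at point masses and have efficiency at least $e$ at every law with finite variance, the possible targets fill an explicit interval, up to its endpoints. In particular, the target lies within $\{2(1/e-1)\}^{1/2}$ standard deviations of the mean, and this constant is sharp. For differentiable targets, the bounds extend to kernel regression when the error law may vary on the scale of the bandwidth.

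**Key words:** Adaptive estimation; Markov–Krein correspondence; Measure of location; Modal regression; Relative efficiency.

## 1 Introduction

Robustness need not cost efficiency when the errors are symmetric. This is known for normal scores procedures (Chernoff and Savage, 1958) and for adaptive estimators (Stone, 1975). See Linton and Xiao (2007) for nonparametric regression and Wang and Gao (2026) for finite samples. Yao, Lindsay, and Li (2012) obtained such a guarantee with one tuning constant: with the best bandwidth in the response direction, their local modal estimator has asymptotic variance no larger than that of local least squares. They also observed that under skewed errors it estimates a different measure of center.

That measure depends on the tuning constant, so tuning from the data can change the limit distribution, an effect studied in general by Dæhlen, Hjort, and Hobæk Haff (2026). It is therefore natural to ask whether any procedure, free to choose its own measure of center, can keep the guarantee without symmetry.

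The closest earlier work is Bickel and Lehmann (1975), who proposed comparing measures of location by how accurately they can be estimated. They examined the L-, R- and M-families, and showed that the $\alpha$-trimmed mean has efficiency at least $(1-2\alpha)^2$. Optimality theorems for the sample mean (Koshevnik and Levit, 1976; Hansen, 2022) do not answer the question, because they take the mean as the target from the outset.

In this paper, we treat arbitrary estimators, measuring accuracy by local asymptotic risk. We prove that a procedure with a translation equivariant target that is never worse than the sample mean on smooth unimodal densities must estimate the mean, up to a constant. When the guarantee is weakened to efficiency $e<1$ and imposed on all laws with finite variance, we determine the exact range of the targets that are correct at point masses. This range is described by the continual Young diagram of Kerov (1993).

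Section 2 gives the framework, constructs an extremal estimator, and states the main results. Section 3 applies them to local regression, and Section 4 discusses their limits. The proofs are collected in the Appendix.

## 2 Estimators with Guaranteed Efficiency

Let $Y_1,\ldots,Y_n$ be independent with law $F\in\mathcal F$, having mean $\mu(F)$ and finite variance $\sigma^2(F)$. A *procedure* is a sequence of estimators $T_n$ together with a *target* $T:\mathcal F\to\mathbb R$.

A *smooth curve* is a family $F_t\in\mathcal F$, indexed by a compact interval, with densities $f_t$ relative to a common measure. We require that $\sqrt{f_t}$ be continuously differentiable in $L^2$ and that $\int y^2dF_t$ be continuous. The Fisher information is $I(t)=4\|\partial_t\sqrt{f_t}\|^2$. The local asymptotic risk of the procedure is

$$V(F)=\sup\ \limsup_{n\to\infty}\ \sup_{|t-t_0|\le r/\sqrt n}\mathrm E_{F_t}\min\left[n\{T_n-T(F_t)\}^2,M\right],\tag{2.1}$$

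where the outer supremum is over $r,M<\infty$ and smooth curves with $F_{t_0}=F$. For an estimator that is regular and asymptotically normal along these curves, $V$ is the usual asymptotic variance. The inner supremum excludes superefficiency.

The sample mean has $V=\sigma^2$. We say that a procedure has *guaranteed efficiency* $e=\lambda^{-2}$ on $\mathcal F$ if $V\le\lambda^2\sigma^2$ throughout $\mathcal F$. Three classes will be used:

- $\mathcal P$, all laws with finite variance;
- $\mathcal U$, the laws in $\mathcal P$ with a positive, infinitely differentiable, unimodal density;
- $\mathcal L(\alpha,\beta)$, the laws in $\mathcal U$ with $\alpha\le-(\log f)''\le\beta$, where $0\le\alpha<\beta<\infty$.

For $\alpha<1<\beta$ close to 1, the last class is a narrow band around the normal location family.

### 2.1 An extremal estimator

Let $C_F(z)=\int(z-y)^{-1}dF(y)$. For $h\ge0$, define

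$$\omega_{F,h}(a)=-\frac2\pi\int_h^\infty\log|t\,C_F(a+it)|\,dt,\qquad\omega_F=\omega_{F,0}.\tag{2.2}$$

The function $\omega_F$ is the continual diagram attached to $F$ by the Markov–Krein correspondence (Kerov, 1993). Put

$$T_\lambda^+(F)=\inf_a\{a+\lambda\omega_F(a)\},\qquad T_\lambda^-(F)=\sup_a\{a-\lambda\omega_F(a)\}.\tag{2.3}$$

For $\lambda>1$ and a bandwidth $h>0$, a smoothed version of $T^+_\lambda$ is

$$T_{\lambda,h}(F)=-h\log\int\exp\left[-\{a+\lambda\omega_{F,h}(a)\}/h\right]da-c_{\lambda,h},\tag{2.4}$$

where $c_{\lambda,h}$ makes the value zero at the point mass $\delta_0$. We estimate it by $T_{\lambda,h}(\hat F_n)$, where $\hat F_n$ is the empirical law. Since $-\pi^{-1}\mathrm{Im}\,C_{\hat F_n}(a+it)$ is a Cauchy kernel density estimate with bandwidth $t$, this estimator combines kernel fits over all bandwidths above $h$.

### 2.2 Theoretical properties

Our first result shows that least squares cannot be dominated by changing the target. Write $B=T-\mu$.

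**Theorem 2.1.** *Let $\mathcal F$ be $\mathcal U$ or any $\mathcal L(\alpha,\beta)$, and consider procedures whose target is translation equivariant.*

*(a) For any $F,G\in\mathcal F$ and $\delta>0$, there is $\lambda>1$ such that every such procedure with $V\le\lambda^2\sigma^2$ on $\mathcal F$ satisfies $|B(F)-B(G)|\le\delta$.*

*(b) If $V\le\sigma^2$ on $\mathcal F$, then $T-\mu$ is constant on $\mathcal F$. Moreover, $V(F)=\sigma^2(F)$ for every $F\in\mathcal F$ whose density has a single critical point.*

Thus a gain at a $t$-distribution with finite variance, or at a centered normal scale mixture, forces a loss at some other smooth unimodal density. A gain anywhere in a band around the normal forces a loss within the same band.

The reason is that exponential tilting moves the mean as fast as the information inequality permits. When $V\le\sigma^2$, the difference $T-\mu$ therefore cannot increase under a tilt to the right. We show that any two laws of the class can be joined, up to translation, by curves that are almost such tilts. The main difficulty is to do this without creating a second mode.

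The next two theorems describe what becomes possible when some efficiency is given up.

**Theorem 2.2.** *Let $\lambda\ge1$. If $T(\delta_a)=a$ for all $a$ and $V\le\lambda^2\sigma^2$ on $\mathcal P$, then*

$$T_\lambda^-(F)\le T(F)\le T_\lambda^+(F)\quad\text{for all }F\in\mathcal P.\tag{2.5}$$

**Theorem 2.3.** *Let $\lambda>1$ and $h>0$. The functional $T_{\lambda,h}$ is translation equivariant with $T_{\lambda,h}(\delta_a)=a$, and its plug-in estimator has $V\le\lambda^2\sigma^2$ on $\mathcal P$. For each $F\in\mathcal P$, $T_{\lambda,h}(F)\to T_\lambda^+(F)$ as $h\to0$. Every number strictly between $T_\lambda^-(F)$ and $T_\lambda^+(F)$ equals $T(F)$ for some procedure satisfying the assumptions of Theorem 2.2.*

Hence (2.5) is best possible at each individual law.

### 2.3 Bias and relative efficiency

Call $T$ *monotone* if it respects stochastic order.

**Theorem 2.4.** *Let $\lambda\ge1$. Suppose that $T(\delta_a)=a$ for all $a$ and $V\le\lambda^2\sigma^2$ on $\mathcal P$.*

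*(a) We have $|T-\mu|\le\sigma\{2(\lambda^2-1)\}^{1/2}$ on $\mathcal P$.*

*(b) If $T$ is also monotone, then $|T-\mu|\le\sigma(\lambda-1)^{1/2}$ on $\mathcal P$.*

*Neither constant can be reduced.*

Table 1: Supremum of $|T-\mu|/\sigma$ for a given guaranteed efficiency on $\mathcal P$

| Guaranteed efficiency | 1 | 0.99 | 0.95 | 0.90 | 0.80 |
|---|---|---|---|---|---|
| All targets | 0 | 0.142 | 0.324 | 0.471 | 0.707 |
| Monotone targets | 0 | 0.071 | 0.161 | 0.233 | 0.344 |

The bounds also hold for each fixed $n$. Averaging a statistic $T_n$ over disjoint blocks of $n$ observations gives a procedure with target $\mathrm E_FT_n$. Therefore, if $T_n(a,\ldots,a)=a$ and $\mathrm{var}_F(T_n)\le\lambda^2\sigma^2(F)/n$ for all $F\in\mathcal P$, with $\lambda\ge1$, then

$$\{\mathrm E_FT_n-\mu(F)\}^2\le2(\lambda^2-1)\sigma^2(F).\tag{2.6}$$

The usual bias–variance bounds say that small bias forces large variance (Derumigny and Schmidt-Hieber, 2023). Here a uniformly small variance forces small bias.

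Other measures of location cannot be dominated either.

**Theorem 2.5.** *Let $S$ be a monotone functional on the finitely supported laws that is continuously differentiable in the weights on each closed simplex. Let $V_S$ be the variance of its influence function. If a procedure has $T=S$ at point masses and $V\le V_S$ at all finitely supported laws, then $T=S$ at all such laws.*

This covers M-functionals whose score has a continuous positive derivative, and L-functionals with a continuous nonnegative weight function.

## 3 Application to Local Regression

Let $(x_i,y_i)$, $i\le n$, be a random sample whose design density $f_X$ is continuous and positive at $x_0$. Let $K$ be bounded and compactly supported with $\int K=1$, for example the equivalent kernel of a local polynomial fit (Fan and Gijbels, 1996). Suppose that $h_1\to0$ and $nh_1\to\infty$. Put $\nu_0=\int K^2$ and $N=nh_1f_X(x_0)/\nu_0$.

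Given a smooth curve and an interior point $t_0$, let the law of $Y$ given $X=x$ be $F_{t(x)}$, where

$$t(x)=t_0+\frac{s}{\nu_0\sqrt N}K\left(\frac{x-x_0}{h_1}\right).$$

Set $\theta_n(s)=\int K(u)\,T(F_{t(x_0+h_1u)})\,du$. Centering at $\theta_n(s)$ grants every estimator the smoothing bias of the kernel $K$. For any estimator $\hat m$, which may use the whole sample, define

$$V_K(F)=\sup\ \limsup_{n\to\infty}\ \sup_{|s|\le r}\mathrm E\min\left[N\{\hat m-\theta_n(s)\}^2,M\right],$$

with the outer supremum as in (2.1). Local least squares with equivalent kernel $K$ has $T=\mu$ and $V_K=\sigma^2$.

**Theorem 3.1.** *In this setting, suppose that $t\mapsto T(F_t)$ is differentiable along every smooth curve in the class considered. Then Theorems 2.1, 2.2 and 2.5, and the inequalities of Theorem 2.4, hold with $V_K$ in place of $V$.*

For local modal regression, take any translation invariant bandwidth rule $h_2(F)$ for which

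$$T(F)=\arg\max_m\int\phi_{h_2(F)}(y-m)\,dF(y)$$

is well defined and differentiable on $\mathcal U$, where $\phi_h$ is the $N(0,h^2)$ density. However the rule is estimated, there are only two possibilities. Either $V_K>\sigma^2$ at some smooth unimodal law, or $V_K=\sigma^2$ at all the $t$ and contaminated normal laws used by Yao, Lindsay, and Li (2012).

## 4 Discussion

Without symmetry, a procedure with an equivariant target cannot both guarantee the efficiency of least squares on unimodal errors and improve on it at the usual heavy-tailed laws. This does not contradict the efficiency theorem of Yao, Lindsay, and Li (2012), whose conditions keep the target fixed as the bandwidth changes.

Theorem 3.1 allows the shape of the error law to vary on the scale of $h_1$, and gains remain possible when such variation is excluded. For example, Young, Shah, and Samworth (2026) improve on local least squares without symmetry, using smoothness assumptions and data from a wider window.

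The estimator (2.4) is built to establish sharpness and is not proposed as a robust method. It is also not reflection equivariant. Averaging it with its reflection shows that Theorem 2.4(a) is sharp within a factor $\lambda+1$ for reflection equivariant targets, but we have not found the exact constant for that class. Nor have we found the exact trade-off on $\mathcal U$. The curves used for Theorem 2.1 are very long, so the unavoidable loss there may be much smaller than on $\mathcal P$.

## APPENDIX: PROOFS

The use of the information inequality as a differential inequality goes back to Hodges and Lehmann (1951). The maximum principle used for Theorems 2.2 and 2.5 adapts the comparison argument for eikonal equations; see Daniilidis and Salas (2022) for a related uniqueness result. The identities for $\omega_F$ are from Kerov (1993), and the orthogonality used for Theorem 2.2 is that of the classical sphero-conal coordinates.

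We use the following representation (Maassen, 1992, Proposition 2.2). For $F\in\mathcal P$, there is a positive measure $\rho$ of total mass $\sigma^2$ such that, for nonreal $z$,

$$1/C_F(z)=z-\mu-R(z),\qquad R(z)=\int(z-u)^{-1}\rho(du).\tag{A.1}$$

**Lemma A.1.** *Along a smooth curve, if $V(F_{t_0})<\infty$, then*

$$\limsup_{t\to t_0}\frac{|T(F_t)-T(F_{t_0})|}{|t-t_0|}\le\{V(F_{t_0})I(t_0)\}^{1/2}.\tag{A.2}$$

**Proof.** Take $t_0=0$ and consider $t\downarrow0$; the other side is the same. Let $v=V(F_0)$, and fix $J>I(0)^{1/2}$ and $r>0$. For $0\le s\le r$, let $\mathrm E_s$ refer to sampling from $F_{s/\sqrt n}$, and put

$$\tau_n(s)=\sqrt n\{T(F_{s/\sqrt n})-T(F_0)\},\qquad Z_n=\sqrt n\{T_n-T(F_0)\}.$$

For large $n$, the Cramér–Rao inequality gives $|\partial_s\mathrm E_sZ|\le J\,\mathrm{sd}_s(Z)$ for every bounded statistic $Z$.

Fix $c>2\sqrt v$. For large $n$, each event $A_s=\{|Z_n-\tau_n(s)|\le c\}$ has probability above $3/4$ under $s$. The probability of any event is Lipschitz in $s$ with constant $J/2$. Thus $A_s$ and $A_{s'}$ intersect when $|s-s'|\le1/J$, and then $|\tau_n(s)-\tau_n(s')|\le2c$. It follows that $|\tau_n|\le C$ on $[0,r]$, with $C$ independent of $n$.

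Clip $Z_n$ to $[-C,C]$. By (2.1), the clipped statistic has mean squared error at most $v+o(1)$ about $\tau_n(s)$, uniformly in $s$. Its absolute bias and standard deviation are therefore at most $\sqrt v+o(1)$, and integration gives

$$|\tau_n(s)|\le(Js+2)\sqrt v+o(1).\tag{A.3}$$

Take $n=\lfloor r^2/t^2\rfloor$ and $s=t\sqrt n$, so that $s\to r$ as $t\to0$. The left side of (A.2) is then at most $(J+2/r)\sqrt v$. Let $r\to\infty$ and $J\downarrow I(0)^{1/2}$. □

Define the *length* of a curve by $L=\int\sigma(F_t)I(t)^{1/2}dt$, and write $\Delta$ for the change from its start to its end. If $V\le\lambda^2\sigma^2$, then (A.2) bounds all Dini derivatives of $T(F_t)$ by a continuous function, so

$$|\Delta T|\le\lambda L.\tag{A.4}$$

The mixture $f_t=f\cos^2t+g\sin^2t$, $0\le t\le\pi/2$, is a smooth curve by dominated convergence, since $|\partial_t\sqrt{f_t}|\le\sqrt f+\sqrt g$. Because $|g-f|\sin^2t\cos^2t\le f_t$, it has $I(t)\le4\|f-g\|_1$. Hence, for any $c$,

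$$L^2\le\pi^2\|f-g\|_1\max\left\{\int(y-c)^2dF,\ \int(y-c)^2dG\right\}.\tag{A.5}$$

**Proof of Theorem 2.1.** Call $L-\Delta\mu$ the *excess* of a curve. It lies in $[0,2L]$, by (A.4) for the sample mean. For a procedure with $V\le\lambda^2\sigma^2$,

$$\Delta B\le(L-\Delta\mu)+(\lambda-1)L,$$

and $B$ is unchanged by translations. We shall join any $F\in\mathcal F$ to any $G\in\mathcal F$ by finitely many translations and smooth curves in $\mathcal F$, with total excess below $\delta/2$. Part (a) follows by doing this in both directions and choosing $\lambda$ so that $\lambda-1$ times either total length is below $\delta/2$.

*Step 1: the class $\mathcal L(\alpha,\beta)$.* Translate the densities $f$ and $g$ so that each has a mode at 0. For large $r$, put $g_r(y)=g(y-2r-1)$. Choose a smooth $\zeta$ with values in $[0,1]$, equal to 1 for $y\le r$ and to 0 for $y\ge r+1$. Define $\ell$ by

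$$\ell=\log f\ \text{ on }(-\infty,r],\qquad\ell''=\zeta(\log f)''+(1-\zeta)(\log g_r)''.$$

There are constants $b,c$ with $\ell+by+c=\log g_r$ on $[r+1,\infty)$. Here $b=-\ell'(2r+1)\ge-\ell'(r)>0$. Follow in turn the three curves whose unnormalized log densities are

$$(1-t)\log f+t\ell,\qquad\ell+tby,\qquad(1-t)(\ell+by+c)+t\log g_r,\qquad0\le t\le1.$$

All satisfy the required bounds on the second derivative.

The first exponent is concave and equals $\log f$ for $y\le r$. It is therefore at most $C_1-C_2|y|$, with constants $C_1,C_2>0$ depending only on $f$. Its $t$-derivative vanishes for $y\le r$ and is at most $\beta y^2$ in absolute value. Hence the first curve has length tending to zero as $r\to\infty$. The same argument, centered at $2r+1$, applies to the third.

The middle curve has exponential tails, since its endpoints do, and its score is $b(y-\mu)$. Thus $\sigma I^{1/2}=b\sigma^2=d\mu/dt$, and its excess is zero.

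*Step 2: from $\mathcal U$ to a log-concave law.* Let $f$ have a mode at 0. Fix a smooth convex $v$ with $v(y)=0$ for $y\le0$ and $v(y)=y-1$ for $y\ge2$. Then $(y-1)_+\le v(y)\le y_+$. Put $u(y)=e^{-v(-y)}$. For $0<s_1<s_0\le1$ and $s_1\le s\le s_0$, let

$$k_s=\{c(s)^2f+u\}e^{-sv},\qquad c(s)=s_0^{-2}\,\frac{\log(s/s_1)}{\log(s_0/s_1)}.$$

Each $k_s$ is smooth and positive, nondecreasing for $y\le0$ and nonincreasing for $y\ge0$. After normalization, these functions form a smooth curve in $\mathcal U$, which we follow from $s_0$ down to $s_1$.

The initial density is proportional to $(f+s_0^4u)e^{-s_0v}$. As $s_0\to0$, this converges to $f$ in $L^1$ with weight $1+y^2$. Its mixtures with $f$ lie in $\mathcal U$, and by (A.5) they join $f$ to the start of the curve with length tending to zero.

With time $-s$, the score of the curve is, up to centering,

$$S=v-\frac{2cc'f}{c^2f+u}.$$

The excess accumulates at the rate

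$$\sigma\,\mathrm{sd}(S)-\mathrm{cov}(Y,S)\le\tfrac12\mathrm{var}(S-Y)\le\mathrm E\{v(Y)-Y\}^2+\frac{4c'^2}{\int k_s}\int\frac{c^2f^2e^{-sv}}{c^2f+u}.$$

We have $|v(y)-y|\le1+(-y)_+$. The law is a mixture of the normalized versions of $fe^{-sv}$ and $ue^{-sv}$, whose normalizing constants are at least $\int fe^{-v}$ and 1. So the first term is bounded by a constant $C$ that does not depend on $s,s_0,s_1$. The last integral is at most 1, and $\int k_s\ge1/s$. The total excess is therefore at most

$$Cs_0+4\int_{s_1}^{s_0}s\,c'(s)^2ds=Cs_0+\frac{4s_0^{-4}}{\log(s_0/s_1)}.$$

This is arbitrarily small if we choose first $s_0$ and then $s_1$ small. The final density is proportional to $\exp\{-v(-y)-s_1v(y)\}$, which belongs to $\mathcal L(0,\max v'')$.

*Step 3: joining two laws of $\mathcal U$.* Reflecting a curve about 0 and reversing its direction preserves both $L$ and $\Delta\mu$. Applying Step 2 to the reflection of $G$ thus gives a route with small excess from a member of $\mathcal L(0,\max v'')$ to $G$. Step 2 also takes $F$ into that class, and Step 1 joins the two members. This proves (a).

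In (b), constancy of $B$ follows from (a). Lemma A.1 then gives $\mathrm{cov}(Y,S)^2\le V(F)\,\mathrm{var}(S)$ whenever the densities proportional to $fe^{tS}$ form a smooth curve in $\mathcal F$ near $t=0$. In $\mathcal L(\alpha,\beta)$, take $S(y)=y$. In $\mathcal U$, if $f'$ vanishes only at the mode, we may take any smooth $S$ with compact support avoiding the mode, and these are dense in $L^2(F)$. In both cases $V(F)\ge\sigma^2(F)$. □

**Lemma A.2.** *(a) If $F_k\to F$ weakly with bounded second moments, then $\omega_{F_k}(a)\to\omega_F(a)$. Also,*

$$0\le\omega_F(a)-\omega_{F,h}(a)\le6\{h(|a-\mu|+\sigma)\}^{1/2}.$$

*(b) If $F$ has support $x_1<\cdots<x_k$, then $C_F$ has one zero $y_j$ in each $(x_j,x_{j+1})$, and*

$$\omega_F(a)=\sum_i|x_i-a|-\sum_j|y_j-a|,\qquad\mu=\sum_ix_i-\sum_jy_j.\tag{A.6}$$

*(c) For $F\in\mathcal P$, $\omega_F$ is 1-Lipschitz and $\omega_F(a)\ge|a-\mu|$, with equality if $F$ is supported on one side of $a$. Moreover, $\int\{\omega_F(a)-|a-\mu|\}da\le2\sigma^2$.*

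**Proof.** By (A.1) and $|C_F(a+it)|\le1/t$,

$$0\le-\log|tC_F(a+it)|\le\log\left[1+\{(a-\mu)^2+\sigma^2\}/t^2\right].$$

Part (a) follows from dominated convergence and $\log(1+x^2)\le4\sqrt x$.

In (b), $C_F$ decreases from $+\infty$ to $-\infty$ between consecutive atoms, so $C_F(z)=\prod(z-y_j)/\prod(z-x_i)$. The first identity follows from $\int_0^\infty\log(1+x^2/t^2)dt=\pi|x|$. Expanding $\log\{zC_F(z)\}$ at infinity gives the second, together with $\sum x_i^2-\sum y_j^2=2\sigma^2+\mu^2$.

For finitely supported $F$, interlacing shows that $\omega_F$ has slopes $\pm1$. It equals $|a-\mu|$ outside $(x_1,x_k)$, and hence is at least $|a-\mu|$ everywhere. Integrating twice by parts, the area in (c) is $\sum x_i^2-\sum y_j^2-\mu^2=2\sigma^2$. For general $F$, approximate $Y$ by its conditional means on finite partitions, and use (a) and Fatou's lemma. □

**Proof of Theorem 2.2.** By reflection it suffices to prove the upper bound. Applying (A.4) and (A.5) with $G=\delta_\mu$ gives the crude estimate

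$$|T(F)-\mu(F)|\le5\lambda\sigma(F).\tag{A.7}$$

Let $F$ have bounded support, and fix $a$, $\lambda'>\lambda$ and $\delta>0$. Partition the line into intervals of length $\delta$. Let $F_1,\ldots,F_k$ be the conditional laws on the intervals of positive mass, with means $x_1<\cdots<x_k$. For a probability vector $p$, put $F_p=\sum p_iF_i$ and $D_p=\sum p_i\delta_{x_i}$. These laws have the same mean $\mu_p$, and $\sigma^2(F_p)\le\sigma_p^2+\delta^2$, where $\sigma_p=\sigma(D_p)$.

The function

$$\Psi(p)=T(F_p)-\lambda'\omega_{D_p}(a)$$

is continuous on the closed simplex, by (A.4), (A.5) and Lemma A.2. Let $p$ maximize it, and discard the coordinates with $p_i=0$. We claim that

$$\lambda'\sigma_p\le\lambda(\sigma_p^2+\delta^2)^{1/2}.\tag{A.8}$$

This is trivial if one atom remains. Otherwise, let $y_j(q)$ be the zeros of $C_{D_q}$, and take expectations under $D_p$. Along $q_i=p_i\{1+tS(x_i)\}$ with $\mathrm ES=0$, implicit differentiation at $t=0$ gives

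$$\frac{dy_j}{dt}=\mathrm E(S\chi_j),\qquad\chi_j(x)=\frac{(y_j-x)^{-1}}{\mathrm E(y_j-Y)^{-2}}.$$

Since $C_{D_p}(y_j)=0$, each $\chi_j$ has mean zero, and partial fractions give $\mathrm E(\chi_j\chi_l)=0$ for $j\ne l$. Differentiating the second identity in (A.6) gives $\sum_j\chi_j(x)=\mu_p-x$ on the support. Consequently,

$$\mathrm E\Big(\sum_j\epsilon_j\chi_j\Big)^2=\sigma_p^2\quad\text{for every choice of signs }\epsilon_j=\pm1.$$

Choose the signs so that $|y_j(p)-a|=\epsilon_j\{y_j(p)-a\}$. By (A.6), up to an additive constant the function $T(F_q)+\lambda'\sum\epsilon_jy_j(q)$ lies below $\Psi$ and agrees with it at $p$. It is therefore also maximized at $p$.

Take $S=\sum\epsilon_j\chi_j$. At $t=0$, the second term of this function has derivative $\lambda'\sigma_p^2$, and the curve $F_q$ has Fisher information $\sigma_p^2$. By Lemma A.1, the first term can decrease at a rate of at most $\lambda\sigma(F_p)\sigma_p$. This proves (A.8).

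By (A.8), $\sigma(F_p)\le C\delta$, where $C$ depends only on $\lambda$ and $\lambda'$. Then (A.7) and Lemma A.2(c) give

$$\max\Psi\le\mu_p+5\lambda C\delta-\lambda'|\mu_p-a|\le a+5\lambda C\delta.$$

Evaluate $\Psi$ at the weights of $F$. Letting $\delta\to0$ and then $\lambda'\downarrow\lambda$ yields $T(F)\le a+\lambda\omega_F(a)$. For general $F\in\mathcal P$, condition on $[-r,r]$ and let $r\to\infty$, using (A.4), (A.5) and Lemma A.2(a). □

**Proof of Theorem 2.3.** By Lemma A.2, $a+\lambda\omega_F(a)$ is continuous and at least $\mu+(\lambda-1)|a-\mu|$. Together with the bound in Lemma A.2(a), this shows that the integral in (2.4) is finite. By Laplace's method, the first term of (2.4) tends to $T_\lambda^+(F)$. In particular $c_{\lambda,h}\to T^+_\lambda(\delta_0)=0$, which proves the stated convergence. Equivariance follows by shifting $a$.

Now fix $h$. All stochastic orders below are uniform over laws with bounded variance. Put

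$$\varphi_z(y)=\frac1{(z-y)C_F(z)}-1=\frac{y-\mu-R(z)}{z-y}.$$

Then $\mathrm E\varphi_z=0$ and $\overline{\varphi_z}=\varphi_{\bar z}$. Partial fractions and (A.1) give

$$\mathrm E(\varphi_z\varphi_w)=\frac{1/C_F(z)-1/C_F(w)}{z-w}-1=\int\frac{\rho(du)}{(z-u)(w-u)},\tag{A.9}$$

with the case $z=w$ following by continuity.

Let $\psi_a(y)=-(2/\pi)\int_h^\infty\mathrm{Re}\,\varphi_{a+it}(y)\,dt$. Since

$$|\mathrm{Re}\,\varphi_{a+it}(y)|\le\frac{|y-\mu||a-y|}{(a-y)^2+t^2}+\frac{\sigma^2}{t^2},$$

we have $|\psi_a(y)|\le|y-\mu|+\sigma^2/h$, and Fubini's theorem applies. It yields $\mathrm E\psi_a=0$ and, by (A.9),

$$\mathrm E\psi_a^2=\int\left\{\frac2\pi\arctan\frac{a-u}h\right\}^2\rho(du)\le\sigma^2.\tag{A.10}$$

Next let $W(z)=C_{\hat F_n}(z)/C_F(z)-1=n^{-1}\sum\varphi_z(Y_i)$. From (A.9) and its mixed derivative,

$$\mathrm E\int|W(a+it)|^2da=\frac{\pi\sigma^2}{nt},\qquad\mathrm E\int|W'(a+it)|^2da=\frac{\pi\sigma^2}{2nt^3}.$$

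On each horizontal line, $\sup|W|^2\le2\|W\|_2\|W'\|_2$. Hence

$$\mathrm E\sup_a|W(a+it)|^2\le5\sigma^2/(nt^2).$$

The function $W$ is analytic and vanishes at infinity in $\mathrm{Im}\,z\ge h$. By the maximum principle, $|W|\le1/2$ there with probability tending to one. On that event, $\big|\log|1+W|-\mathrm{Re}\,W\big|\le|W|^2$. Integrating over $t\ge h$, we obtain, uniformly in $a$,

$$\omega_{\hat F_n,h}(a)-\omega_{F,h}(a)=U_n(a)+O_p(n^{-1}),\qquad U_n(a)=n^{-1}\sum_i\psi_a(Y_i).$$

Let $\Pi$ be the probability law with density proportional to the integrand in (2.4). We have $\sup_a|U_n(a)|=O_p(1)$ and $\mathrm E\int U_n^2d\Pi\le\sigma^2/n$. Taylor expansion therefore gives

$$T_{\lambda,h}(\hat F_n)-T_{\lambda,h}(F)=-h\log\int e^{-\lambda U_n/h}d\Pi+O_p(n^{-1})=\lambda\int U_n\,d\Pi+O_p(n^{-1}).$$

The leading term has second moment at most $\lambda^2\sigma^2/n$, so $V\le\lambda^2\sigma^2$.

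An expansion with the same bound holds for the reflected functional, which tends to $T_\lambda^-$, and for convex combinations of the two. For small $h$, such a combination takes any prescribed value strictly between $T_\lambda^-(F)$ and $T_\lambda^+(F)$. □

**Proof of Theorem 2.4.** It suffices to treat $\lambda>1$, since the case $\lambda=1$ follows by a limit. By reflection we need only the upper bounds.

(a) Let $b=T_\lambda^+(F)-\mu\ge0$. Then $\omega_F(\mu+x)\ge(b-x)/\lambda$ for all $x$. The triangle between this line and the graph of $|x|$ has area $b^2/(\lambda^2-1)$. By Lemma A.2(c), this is at most $2\sigma^2$, and Theorem 2.2 gives the inequality.

For sharpness, let $F$ be the Beta$(p,1-p)$ law with $p=(\lambda+1)/(2\lambda)$. Its moment series gives $C_F(z)=z^{-1}(1-1/z)^{-p}$, so $\omega_F(a)=(1-p)|a|+p|a-1|$. Hence $T_\lambda^+=(\lambda+1)/2$ and $T_\lambda^-=(3-\lambda)/2$, and

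$$T_\lambda^+-\mu=\frac{\lambda^2-1}{2\lambda},\qquad\sigma^2=\frac{p(1-p)}2=\frac{\lambda^2-1}{8\lambda^2}.$$

Thus $T_\lambda^+$ meets the bound, and Theorem 2.3 shows that the constant cannot be reduced. At this law, $(T_\lambda^++T_\lambda^-)/2-\mu=(\lambda-1)/(2\lambda)$, which gives the factor $\lambda+1$ quoted in Section 4.

(b) Apply Theorem 2.2 and Lemma A.2(c) to the law of $\max(Y,a)$. Monotonicity gives $T(F)\le a+\lambda\mathrm E(Y-a)_+$. For $c>0$, use $(y-a)_+\le(y-a+c)^2/(4c)$ with $a=\mu+c-2c/\lambda$. This gives

$$T(F)\le\mu+c(1-1/\lambda)+\lambda\sigma^2/(4c),$$

and the infimum over $c$ is $\mu+\sigma(\lambda-1)^{1/2}$.

For sharpness, let $T_n$ average the largest $\lceil n/\lambda\rceil$ observations. It is $(\lambda/n)$-Lipschitz in each observation. The Efron–Stein inequality bounds its variance by half the sum of the expected squared changes from resampling one observation (Efron and Stein, 1981), and hence by $\lambda^2\sigma^2/n$. Averaging over blocks gives a procedure with the monotone target $\mathrm E_FT_n$. At the Bernoulli$(1/\lambda)$ law, this target tends to $1=\mu+\sigma(\lambda-1)^{1/2}$ as $n\to\infty$. □

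**Proof of Theorem 2.5.** Fix a finite support and $\kappa>0$. Since $V_S$ is bounded on the simplex, Lemma A.1 applied to mixture curves shows that $T$ is continuous there. Suppose that $T-S-\kappa\mu$ has its maximum or minimum at a law with at least two atoms.

By monotonicity, the influence function $\chi$ of $S$ is nondecreasing on these atoms, so $\mathrm{cov}(\chi,Y)\ge0$. Hence $\xi=\chi+\kappa(y-\mu)$ satisfies $\|\xi\|^2\ge V_S+\kappa^2\sigma^2>V_S$. Along a two-sided curve with score $\xi$, the functional $S+\kappa\mu$ changes at the rate $\|\xi\|^2$. By Lemma A.1, $T$ changes at a rate of at most $V_S^{1/2}\|\xi\|<\|\xi\|^2$. This contradicts extremality.

Both extremes are therefore attained at point masses, where $T=S$. So $|T-S|$ is at most $\kappa$ times the range of the support. Let $\kappa\to0$. □

**Proof of Theorem 3.1.** The Fisher information of the regression sample for $s$ is

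$$\frac n{\nu_0^2N}\int K^2\left(\frac{x-x_0}{h_1}\right)I\{t(x)\}f_X(x)\,dx\longrightarrow I(t_0),$$

uniformly for bounded $s$. If $\dot T$ is the derivative of $T(F_t)$ at $t_0$, then also $\tau_n(s)=\sqrt N\{\theta_n(s)-\theta_n(0)\}\to s\dot T$, uniformly for bounded $s$.

The clipping argument leading to (A.3) now applies with $v=V_K(F_{t_0})$. It gives $|\dot T|\le\{V_K(F_{t_0})I(t_0)\}^{1/2}$ at every interior point. Since $T(F_t)$ is continuous on the closed interval, this bound can be integrated, and in particular (A.4) holds. The proofs of the cited statements use the procedure only through these integrated bounds and through (A.2) at interior points. □
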